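\documentclass{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\BOSP}{{\sc BOSP}}
\newcommand{\BCP}{{\sc BCSP(price)}}
\newcommand{\BCB}{{\sc BCSP(bid)}}
\newcommand{\BCBO}{{\sc BCSP(best offer)}}
\begin{document}
\title{On the Complexity of Stability in Generalized Second Price Auctions with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that it is strongly NP-complete to decide whether a single Generalized Second Price (GSP) auction with hard budgets has a pure Nash equilibrium. This holds for click-through rates $k,k-1,\dots,1$, distinct budgets and any tie-breaking order. It is even NP-hard to distinguish auctions that have an equilibrium from those in which every profile leaves some player an inverse-polynomial gain. When budgets are declared strategically, the same holds for the budget-conscious auctions by price and by bid of D\'iaz, Giotis, Kirousis, Markakis and Serna. The latter auction was claimed always to have an equilibrium, and we also give a four-player counterexample to that claim.
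\end{abstract}

\section{Introduction}

Search engines sell the advertising slots of a results page by auction. The standard model of this sale is the \emph{Generalized Second Price} (GSP) auction: advertisers are ranked by their bids, and each pays per click the bid ranked just below his own. The auction is not truthful, so its theory rests on its equilibria. Without budgets these are well understood, and one of them can be written down after sorting the advertisers by value~\cite{EOS,Varian}.

Advertisers do have budgets, however. D\'iaz et al.~\cite{DGKMS} asked whether a simple second-price auction can accommodate them and remain stable. They studied the ordinary GSP auction, which they call budget-oblivious (\BOSP), and three budget-conscious variants. Two of these, \BCP\ and \BCB, keep the next-bid price and demote a player who fails a budget test. The third, \BCBO, sells the slots one at a time. They report instances without equilibria for \BOSP\ and \BCP, and state that the other two auctions always have one.

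An unstable example does not tell us which markets are stable. One might expect a simple criterion, since there is one keyword, each player is described by two numbers, and everybody ranks the slots in the same way. We show that there is no efficient criterion unless $\mathrm P=\mathrm{NP}$.

\medskip
\noindent{\bf Our contribution.}
We work in the model of~\cite{DGKMS}, with hard budgets, strategic budget declarations and pure equilibria. We first prove that deciding whether the ordinary GSP auction has an equilibrium is strongly NP-complete (Theorem~\ref{thm:bosp}). The hard instances have linear click-through rates and distinct budgets. Tie-breaking plays no role in the result: the stable instances have an equilibrium with distinct value-bids, none above its bidder's value, while the unstable ones have no equilibrium even up to an inverse-polynomial additive error. With numbers written in binary, the exact problem is NP-hard already when only six players have budgets that can bind.

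We then show that testing budgets inside the auction does not help (Theorem~\ref{thm:conscious}). The same instances are hard for \BCP, for \BCB, and for every continuous monotone budget test that lies between these two. For \BCB\ this contradicts Theorem~4 of the arXiv version of~\cite{DGKMS}, and we give a separate counterexample with four players (Theorem~\ref{thm:four}). Thus, among the four auctions of~\cite{DGKMS}, equilibrium existence is NP-complete for all three that charge the next lower bid.

\subsection{Related work}

The closest work is~\cite{DGKMS}. We use its model and its mechanisms, but our proofs rely on none of its results. Varian~\cite{Varian} and Edelman et al.~\cite{EOS} analyzed GSP without budgets. We make essential use of an asymmetry familiar from their work: a player can move down to a slot at its current price, but to move up he must pay its holder's bid. Ashlagi et al.~\cite{ABHLT} introduced the model with budgets and gave an ascending auction with envy-free outcomes.

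Positive results are known when clicks are divisible. Arnon and Mansour~\cite{AM} prove existence of pure equilibria for a repeated single-slot auction. Feldman et al.~\cite{FMNP} obtain approximate equilibria for click maximizers who share slots over time and pay their bids. The welfare of GSP equilibria under budgets is studied in~\cite{KST,Voudouris}.

Other complexity results for budgeted advertising concern different games. Chen et al.~\cite{CKK} study throttling across many auctions, and Filos-Ratsikas et al.~\cite{FKL} study pacing strategies in first-price auctions. For GSP with autobidders who own several products and whose ties are randomized, Hansen et al.~\cite{HLN} and Shimizu~\cite{Shimizu} prove PPAD- and FIXP-completeness of computing an equilibrium. We know of no earlier hardness result for the existence of a Nash equilibrium in one GSP auction with unit-demand players. Our use of special players to cut the ranking into bins follows the pattern of the classical reductions from {\sc 3-Partition} to scheduling~\cite{GJ}.

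\section{Preliminaries}

There are $k$ slots with click-through rates $\theta_1>\dots>\theta_k>0$, and $n\ge k$ players. Player $i$ has a value $v_i$ per click and a budget $B_i$. If he gets a slot of rate $\theta$ at price $p$ per click, his utility is $\theta(v_i-p)$ when he can \emph{afford} it, that is, when $\theta p\le B_i$, and $-\infty$ otherwise. A player without a slot has utility $0$.

\subsection{Second-Price Auctions under Budgets}

Each player submits a \emph{value-bid} $b_i\ge0$ and a \emph{budget-bid} $g_i\ge0$. Neither has to be truthful. The word ``bid'' alone means the value-bid.

\begin{definition}[Next-Bid Auctions]
The players are \emph{served} in decreasing order of bids, with ties broken by a fixed order. The price $p(i)$ of player $i$ is the bid of the player served next, or $0$ if he is last. When served, he receives the best free slot for which he is \emph{eligible}, if there is one.
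\begin{itemize}
\item[$\bullet$] In the \emph{budget-oblivious} auction \BOSP, everybody is eligible for every slot.
\item[$\bullet$] In a \emph{budget-conscious} next-bid auction, $i$ is eligible for a slot of rate $\theta$ if and only if $\theta\,\varphi(b_i,p(i))\le g_i$. Here $\varphi$ is a fixed function with $p\le\varphi(b,p)\le b$ that is continuous and nondecreasing in $p$.
\end{itemize}
The choice $\varphi(b,p)=p$ gives \BCP, and $\varphi(b,p)=b$ gives \BCB.
\end{definition}

We will use three properties of budget-conscious auctions without further comment.
\begin{itemize}
\item[$\bullet$] Eligibility for a slot implies eligibility for all worse slots, and at all lower prices.
\item[$\bullet$] After a small enough rise in his price, a player is still eligible for all slots worse than the one he held. The only exception is a player with $g_i=0$, who may become eligible for none.
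\item[$\bullet$] A player who declares his true budget can afford whatever he receives, and he is eligible for every slot that he could afford at his own bid.
\end{itemize}
To bid \emph{just above} $x$ means to bid $x+\varepsilon$ for a sufficiently small $\varepsilon>0$. A player who does so is served after exactly those others who bid more than $x$, and his price is at most $x$.

\subsection{Stable profiles}

\begin{definition}[Equilibrium]
A profile is an \emph{$\eta$-equilibrium} if no player can raise his utility by more than $\eta$ by changing his two bids. A \emph{Nash equilibrium} is a $0$-equilibrium.
\end{definition}

\begin{lemma}\label{lem:np}
Under \BOSP, \BCP\ and \BCB, deciding whether an instance with rational data has a Nash equilibrium is in NP.
\end{lemma}
\begin{proof}
Fix a profile and a deviator. His position, his price and the slots free at his turn change only when his bid reaches or crosses one of the numbers $0$, $b_j$, $g_j/\theta_s$. His budget-bid only selects a cutoff among the free slots. So his possible outcomes can be listed, and a rational profile checked, in polynomial time.

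Record an outcome as a slot together with the player whose bid sets its price. The current outcomes and the lists of possible outcomes are determined by the signs of $b_i$, $g_i$, $b_i-b_j$ and $\theta_sb_j-g_i$. Affordability and profitability are determined by the signs of $\theta_sb_j-B_i$ and $\theta_s(v_i-b_j)-\theta_t(v_i-b_l)$, where bids and rates may also be replaced by $0$. Hence the equilibria form a union of cells of an arrangement of polynomially many rational hyperplanes. Every nonempty cell contains a rational point of polynomial size.
\qed\end{proof}

All our instances have $n=k$, integer rates and values at least $1$. From now on we consider only such instances, we take $\eta<1$, and \emph{we name each slot by its rate}. Thus slot $j$ delivers $j$ clicks, and higher slots are better. We write $s(i)$ for the slot of player $i$. By bidding $0$, a player gets some slot for free, and so utility at least $v_i$. Therefore, in an $\eta$-equilibrium, every player holds a slot that he can afford, at a price below his value.

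Budget-bids allow a player to bid high and still take a low slot. To control such profiles we use the following notions. A player $W$ is
\begin{itemize}
\item[$\bullet$] \emph{overtaken} if somebody served before him holds a slot lower than $s(W)$;
\item[$\bullet$] \emph{fragile} if $b_W>p(W)$ and he would be ineligible for $s(W)$ at every price in $(p(W),b_W]$;
\item[$\bullet$] \emph{exposed} if he is fragile or $b_W\le p(W)+\eta$.
\end{itemize}
Under \BOSP\ nobody is overtaken or fragile. Under \BCB\ nobody is fragile.

\begin{lemma}\label{lem:overtake}
In an $\eta$-equilibrium of a next-bid auction, let $W$ be overtaken, and let $x$ be the lowest slot held by a player served before him. Then either $b_W\le p(W)+\eta$, or $W$ is fragile and no slot strictly between $x$ and $s(W)$ is free at his turn. In particular, $W$ is exposed.
\end{lemma}
\begin{proof}
Suppose that both alternatives fail. Let the holder $X$ of $x$ bid just above $p(W)$ and declare his true budget. He is now served immediately after $W$. Among the players served before him, the price of $W$ rises slightly and no other price rises.

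We claim that none of these players takes $x$. For each of them other than $W$, reserve his old slot. For $W$, reserve his old slot if he is not fragile. Otherwise reserve a slot strictly between $x$ and $s(W)$ that was free at his turn. The reserved slots are distinct and higher than $x$. Each player is eligible for his reserved slot, except that $W$ may be eligible for nothing, which is harmless. When a player is served, he takes his reserved slot or a higher one. If he takes a slot reserved for a later player, we give the later player the unused reservation, which is lower. This preserves the properties of the reservations and proves the claim.

The new bid of $X$ is less than $b_W\le p(X)$, so he is eligible for $x$. He gets an affordable slot at least $x$ at price $p(W)<b_W-\eta\le p(X)-\eta$, and gains more than $\eta$.
\qed\end{proof}

\section{The Budget-Oblivious Second-Price Auction.}\label{sec:bosp}

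\begin{theorem}\label{thm:bosp}
Under \BOSP, deciding whether a Nash equilibrium exists is strongly NP-complete. Moreover, the following hold for instances with $n=k$, rates $k,k-1,\dots,1$ and distinct budgets, whatever the tie-breaking order.
\begin{enumerate}
\item[(i)] For some constant $c$, it is NP-hard to distinguish instances with a Nash equilibrium from instances with no $k^{-c}$-equilibrium. This holds with values and budgets that are at most $3k$ and have a common denominator polynomial in $k$.
\item[(ii)] With numbers written in binary, deciding whether a Nash equilibrium exists is NP-hard even if $B_i>\theta_1v_i$ for all but six players.
\end{enumerate}
\end{theorem}

We reduce from the following problem. Given positive integers $a_1,\dots,a_N$, $m$ and $S$ with $\sum_r a_r=mS$, is there an \emph{equal partition}, that is, a partition of the $a_r$ into $m$ groups of sum $S$? The problem contains {\sc 3-Partition}, so it is NP-hard when $S$ is polynomial in $N$. For $m=2$ it is {\sc Partition}, which is NP-hard in binary~\cite{GJ}.

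We describe the instance and prove three lemmas about it. The lemmas hold for all next-bid auctions and will be used again in Section~\ref{sec:conscious}. Put
\begin{gather*}
L=N+5m+10,\qquad k=(m+2)L,\qquad K=2m+2,\qquad A=3mS,\qquad C=S+3A,\\
\lambda=\frac1{4k},\qquad \delta=\frac{\lambda}{2Ak},\qquad \eta=\frac{\delta}{10k^2},\qquad q=1-\frac1{2k}.
\end{gather*}
Note that $\delta Ak=\lambda/2$ and $\delta C\le\lambda$. The slots are $1,\dots,k$. For $t=0,\dots,m$ let $\ell_t=(t+1)L$, and call the $L$ slots $tL+2,\dots,\ell_t+1$ \emph{zone $t$}. For $t\ge1$ let
\[
T_t=1-\frac{1+\lambda-\delta C}{\ell_t+1}.
\]

The $k$ players are listed in Figure~\ref{fig:players}. There are $K$ \emph{guards}, in pairs numbered $0,\dots,m$. The other players are \emph{rich}. A rich player of \emph{weight} $a$ has value $1+\delta a$, and he can afford every slot at every price up to his value.

\begin{figure}[ht]\centering
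\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
\hline Players & Number & Value & Budgets\\
\hline Guards, pair $0$ & $2$ & $k$ & $\ell_0-1-\lambda$ and $\ell_0-1-2\lambda$\\
\hline Guards, pair $t\ge1$ & $2$ & $k$ & distinct multiples of $\delta/8$ in $[\ell_tT_t-\delta/2,\ \ell_tT_t)$\\
\hline Rich: item players & $N$ & $1+\delta a_r$ & \\
Rich: heavy players & $m$ & $1+\delta A$ & distinct integers in $(2k,3k]$\\
Rich: plain players & the rest & $1$ & \\
\hline
\end{tabular}
\caption{The players of the reduction. Slot $j$ has rate $j$.}\label{fig:players}
\end{figure}

The budget $B$ of a guard of pair $t$ satisfies
\begin{equation}\label{eq:budget}
(\ell_t-1)q<B<\ell_t-\tfrac12,\qquad\text{and}\qquad B>\ell_t-1\ \text{ if } t\ge1 .
\end{equation}
For $t=0$ this follows from $q=1-2\lambda$. For $t\ge1$ it follows from
$\ell_t-(1-4\lambda)(1+\lambda)\le\ell_tT_t\le\ell_t-\ell_t/(\ell_t+1)$.
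Since a guard has value $k$ and budget less than $k-1$, he gains more than $1$ from any move to a higher slot that he can afford.

Given a profile, let $\beta_j$ and $\pi_j$ be the bid and the price of the holder of slot $j$, and put
\[
u_j=j(1-\pi_j).
\]
At its current price, slot $j$ is worth $u_j+\delta aj$ to a rich player of weight $a$.

The idea is as follows. A rich player must not want to move down, so as we climb the ranking, $u$ can drop only in proportion to the weights that we pass. Pair $0$ forces $u$ to reach $1+\lambda$, and every plain player higher up brings it back to that level. Pair $t\ge1$ is stable only if $u$ has dropped by about $\delta C$ at the top of zone $t$. Each zone must therefore receive its share of the total weight.

\begin{lemma}\label{lem:yes}
If an equal partition exists, then every next-bid auction has a Nash equilibrium on this instance, with distinct bids that do not exceed the players' values.
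\end{lemma}
\begin{proof}
Put pair $t$ in slots $\ell_t-1$ and $\ell_t$, with the larger budget in $\ell_t$. For $t\ge1$, put a heavy player in slot $\ell_t+1$. Put the item players of group $t$ in the slots immediately below $\ell_t-1$, with weights nondecreasing upwards. These item players, the two guards and the heavy player form \emph{run $t$}. Plain players fill the remaining slots, including the slot just below each run.

Set $u_j=1$ for $j<\ell_0$, and $u_j=1+\lambda$ for all $j\ge\ell_0$ outside the runs. Inside a run set $u_j=u_{j-1}-\delta a$, where $a$ is the weight of the holder of $j$, and a guard counts as having weight $A$. Then $1\le u_j\le1+\lambda$ for all $j$. Hence the prices $\pi_j=1-u_j/j$ increase strictly from $\pi_1=0$. Also $\pi_{\ell_t+1}=T_t$ for $t\ge1$. Let the holder of $j<k$ bid $\beta_j=\pi_{j+1}$, let $\beta_k=1$, and let every budget-bid be $k$.

Whatever one player does, all others remain eligible for every slot. So the profile produces the intended outcome. Moreover, if the holder of $j$ deviates and obtains slot $i$, his price is at least $\pi_i$ when $i\le j$, and at least $\beta_i$ when $i>j$.

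Suppose that he is rich, of weight $a$. A slot $i>j$ gives him at most
\[
i(1-\beta_i)+\delta Ak\le(1-4\lambda)(1+\lambda)+\lambda/2<1\le u_j .
\]
For $i<j$ we need $u_i-u_j\le\delta a(j-i)$. For a plain player this holds because $u_i\le u_j$. For a player in a run, let $r$ be the slot just below the run. The inequality holds for $i\ge r$ because weights are nondecreasing along the run, and then for $i<r$ because $u_i\le u_r$.

Finally, consider a guard of pair $t$. He can afford his payment $j-u_j$, by~\eqref{eq:budget} if $t\ge1$ and by inspection if $t=0$. Moving down loses him at least $k$ in value and saves less. Moving up costs at least $\ell_t\pi_{\ell_t+1}$. For $t\ge1$ this equals $\ell_tT_t$, and for $t=0$ it exceeds $\ell_0\pi_{\ell_0}=\ell_0-1-\lambda$. In both cases he cannot afford it.
\qed\end{proof}

For the converse we first record what rich players can do. In their deviations they declare a budget large enough to be eligible for every slot.

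\begin{lemma}\label{lem:rich}
Consider an $\eta$-equilibrium of a next-bid auction on this instance. Let $R$ be a rich player of weight $a$, and let $W\ne R$ be the holder of slot $i$.
\begin{enumerate}
\item[(a)] $R$ pays at most $q$ per click, and takes the best slot that is free at his turn.
\item[(b)] If $W$ is exposed, $R$ can obtain a slot at least $i$ at a price at most $\pi_i+\eta$.
\item[(c)] If $W$ is not overtaken, $R$ can obtain a slot at least $i-1$ at a price at most $\pi_i$. If moreover $R$ is served before $W$, this slot is at least $i$.
\item[(d)] If $R$ holds slot $j>i$, then $u_j\ge u_i-\delta a(j-i)-2k\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The utility of $R$ is at least $v_R-\eta$, so $p(R)\le v_R-(v_R-\eta)/k\le q$. If a better slot were free at his turn, raising his budget-bid would gain him at least $1-q>\eta$.

(b) If $b_W\le\pi_i+\eta$, let $R$ bid just above $b_W$. Otherwise $W$ is fragile, and we let $R$ bid just above $\pi_i$. In both cases the price of $R$ is at most $\pi_i+\eta$, and $W$ does not take a slot at least $i$ before $R$ is served. Everybody else now served before $R$ was originally served before $W$.

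Let $G$ be the set of original holders of the slots at least $i$. A player outside $G$ who was served before $W$ passed over slot $i$. He can now take a slot at least $i$ only if his price has fallen. This can happen to at most one such player, the former immediate predecessor of $R$, and only if $R$ was served before $W$. In that case $R\in G$ by (a). So at most $|G|-1$ of these $|G|$ slots are taken before the turn of $R$.

(c) Let $R$ bid just above $\pi_i$. Only $W$ and his original predecessors can be served before $R$. They held distinct slots at least $i$, so there are at most $k-i+1$ of them. If $R$ was one of them, at most $k-i$ remain.

(d) It suffices to show that $j(v_R-\pi_j)\ge i(v_R-\pi_i-\eta)-\eta$. This is clear if $v_R<\pi_i+\eta$. It is also clear if $R$ is served after $W$, for then $\pi_j\le\pi_i$. Otherwise apply the equilibrium condition to the deviation in (c) if $W$ is not overtaken, and to the deviation in (b) if he is, using Lemma~\ref{lem:overtake}.
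\qed\end{proof}

\begin{lemma}\label{lem:no}
Consider an $\eta$-equilibrium of a next-bid auction on this instance in which, for every $t$, both guards of pair $t$ hold slots higher than $tL+1$.
\begin{enumerate}
\item[(a)] Both guards of pair $t$ hold slots at most $\ell_t$.
\item[(b)] If $u_h\ge1+\lambda$ for some $h\le\ell_0+1$, then the item players in zones $1,\dots,m$ form an equal partition.
\end{enumerate}
\end{lemma}
\begin{proof}
By assumption, slot $1$ is held by a rich player $O$. His utility is at most $v_O$.

(a) Let $j\ge\ell_t+1$. By Lemmas~\ref{lem:overtake} and~\ref{lem:rich}(b,c), $O$ can obtain a slot at least $j-1$ at a price at most $\pi_j+\eta$. Hence $(j-1)(v_O-\pi_j-\eta)\le v_O+\eta$, which gives $\pi_j\ge1-1/(j-1)-2\eta$. Thus
\[
j\pi_j\ge j-1-\frac1{j-1}-2k\eta>\ell_t-\tfrac12 .
\]
By~\eqref{eq:budget}, a guard of pair $t$ cannot afford slot $j$.

(b) Fix $t\ge1$ and write $\ell=\ell_t$. By (a), the only guards in zone $t$ are those of pair $t$, and the holder $W$ of slot $\ell+1$ is rich.

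We first show that $W$ is not exposed. Lemma~\ref{lem:rich}(d), applied to slots $h$ and $\ell+1$, gives $u_{\ell+1}\ge1+\lambda/2-2k\eta$. If $W$ were exposed, then by Lemma~\ref{lem:rich}(b) player $O$ could obtain utility at least
\[
(\ell+1)(v_O-\pi_{\ell+1}-\eta)\ \ge\ u_{\ell+1}+(v_O-1)-k\eta\ \ge\ v_O+\lambda/2-3k\eta\ >\ v_O+\eta .
\]
So $W$ is not fragile, he bids more than his price, and by Lemma~\ref{lem:overtake} he is not overtaken.

Let $Y$ be the guard of pair $t$ in the lower slot. Then $s(Y)\le\ell-1$, and $Y$ is served after $W$. Suppose that $\ell\pi_{\ell+1}<B_Y$, and let $Y$ bid just above $\pi_{\ell+1}$ with his true budget. He is now served immediately after $W$, and everybody before him keeps his slot. He gets slot $\ell$ under \BOSP, and a slot at least $\ell$ under a budget-conscious auction. In both cases he can afford it, a contradiction. Therefore $\ell\pi_{\ell+1}\ge B_Y\ge\ell T_t-\delta/2$, and so
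\begin{equation}\label{eq:drop}
u_{\ell+1}\le1+\lambda-\delta C+\tfrac34\delta .
\end{equation}

Since $L>N+m+K$, zone $t$ contains a plain player. Let $r_0$ be the highest slot of the zone held by one. Let $r_1<\dots<r_z$ be the slots of the zone above $r_0$ that are held by rich players, and let $w_1,\dots,w_z$ be their weights. Then $r_z=\ell+1$, where $z=0$ is allowed. Apply Lemma~\ref{lem:rich}(d) to the pairs $(h,r_0),(r_0,r_1),\dots,(r_{z-1},r_z)$ and add. As $2k^2\eta=\delta/5$, we get
\[
u_{\ell+1}\ge1+\lambda-\delta\Sigma-\tfrac15\delta,\qquad\text{where}\quad\Sigma=\sum_{y=1}^z w_y\,(r_y-r_{y-1}).
\]
Since $\Sigma$ is an integer, comparison with~\eqref{eq:drop} gives $\Sigma\ge C=S+3A$.

Call $r_y-r_{y-1}$ the \emph{span} of the holder of $r_y$. The zone contains only two guards, so the spans exceed $1$ by at most $2$ in total. In particular, item players contribute at most $3mS=A$ to $\Sigma$, and the sum must involve a heavy player. This holds in each of the $m$ zones, so each has exactly one heavy player. If his span were at most $2$, we would have $\Sigma\le3A<C$. So his span is $3$ and all other spans are $1$. It follows that the item players of the zone have total weight at least $S$. As all item weights sum to $mS$, every zone receives exactly $S$.
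\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:bosp}]
Consider an $\eta$-equilibrium of \BOSP. We verify the hypotheses of Lemma~\ref{lem:no}. Here $\pi_1=0$ and $\pi_{j+1}=\beta_j$, so prices are nondecreasing in the slot. They are all at most $q$, because $\pi_k\le q$ whether the holder of slot $k$ is rich or a guard.

If $\beta_{j-1}=\beta_j=\beta_{j+1}$, the holder of $j$ is a guard. Indeed, a rich holder could bid just above $\beta_j$ and gain a slot at no increase in price, which is worth at least $1-q>\eta$ to him. Hence at most $K+2$ players share a bid.

Suppose that a guard of pair $t$ holds a slot $j\le\ell_t-2$. By bidding just above $\beta_{j+1}$, he gets the highest slot whose holder bids $\beta_{j+1}$, at price $\beta_{j+1}\le q$. He must be unable to afford that slot, so by~\eqref{eq:budget} it is at least $\ell_t$. Thus
\begin{equation}\label{eq:tie}
\beta_{j+1}=\dots=\beta_{\ell_t},
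\end{equation}
and $j\ge\ell_t-K-2>tL+1$. So Lemma~\ref{lem:no} applies.

It remains to find $h$. If a guard holds slot $\ell_0$, he belongs to pair $0$, and his budget gives $u_{\ell_0}\ge1+\lambda$. Otherwise the holder is rich, and Lemma~\ref{lem:rich}(d) with $u_1=1$ gives $u_{\ell_0}\ge1-\lambda$. In this case, by Lemma~\ref{lem:no}(a), some guard of pair $0$ holds a slot at most $\ell_0-2$. By~\eqref{eq:tie} we have $\pi_{\ell_0+1}=\pi_{\ell_0}$, and so
\[
u_{\ell_0+1}=(1+1/\ell_0)\,u_{\ell_0}\ge(1+4\lambda)(1-\lambda)\ge1+\lambda .
\]

Hence every $\eta$-equilibrium yields an equal partition, and by Lemma~\ref{lem:yes} every equal partition yields a Nash equilibrium. All values and budgets are at most $3k$ and are multiples of $\delta/8=1/(64Ak^2)$, and $\eta=1/(80Ak^4)$. For instances of {\sc 3-Partition} with polynomially bounded numbers, $A$ is polynomial in $k$, which proves (i). For $m=2$ there are six guards, which proves (ii). Membership in NP is Lemma~\ref{lem:np}.
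\qed\end{proof}

\section{The Budget-Conscious by Price and by Bid Second-Price Auctions.}\label{sec:conscious}

\begin{theorem}\label{thm:conscious}
With strategic budget-bids, statements (i) and (ii) of Theorem~\ref{thm:bosp} hold under every budget-conscious next-bid auction. Under \BCP\ and \BCB, deciding whether a Nash equilibrium exists is strongly NP-complete.
\end{theorem}

We use the same instance. The new difficulty is that a guard might protect a low slot with a very high bid. The $L$ slots above $\ell_m$ were included to rule this out.

\begin{lemma}\label{lem:guards}
In an $\eta$-equilibrium of a budget-conscious next-bid auction on the instance of Section~\ref{sec:bosp},
\begin{enumerate}
\item[(a)] a guard who holds a slot at most $\ell_m$ bids at most $q$;
\item[(b)] both guards of pair $t$ hold slots at least $\ell_t-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that such a guard bids more than $q$. By Lemma~\ref{lem:rich}(a), he is served before all rich players, and these are served in decreasing order of their slots. At least $L-K\ge K+3$ rich players hold slots above $\ell_m$. Let $R_1,\dots,R_{K+3}$ be the first of them to be served. They are all overtaken.

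There are only $K$ guards, so two of $R_1,\dots,R_{K+2}$, say $R$ and then $R'$, are served consecutively. The slot of $R_{K+3}$ is free at the turn of $R'$, and it lies strictly between $\ell_m$ and $s(R')$. Lemma~\ref{lem:overtake} therefore gives $p(R)=b_{R'}\le p(R')+\eta$. The same lemma shows that $R$ is exposed. By Lemma~\ref{lem:rich}(b), $R'$ can obtain a higher slot at a price at most $p(R')+2\eta$. He gains at least $1-q-2k\eta>\eta$, a contradiction.

(b) Call a player \emph{high} if he bids more than $q$. High guards hold slots above $\ell_m$, by (a). A high rich player pays at most $q$, so he is the last high player to be served. Only guards precede him, and hence he holds a slot at least $k-K>\ell_m$.

Suppose that a guard $X$ of pair $t$ holds a slot below $\ell_t-1$. He is not high. Let $b^*\le q$ be the largest bid of a player who is not high, and let $X$ bid just above $b^*$ with his true budget. Exactly the high players are served before him. All but the last of them keep their slots. The price of the last one rises slightly. He keeps his slot, takes nothing, or takes the best free slot below his old one, which is at least $\ell_m$. So slot $\ell_t-1$ is free at the turn of $X$, and by~\eqref{eq:budget} he is eligible for it. He obtains a higher slot that he can afford, a contradiction.
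\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:conscious}]
Consider an $\eta$-equilibrium. By Lemmas~\ref{lem:guards}(b) and~\ref{lem:no}(a), pair $t$ holds exactly the slots $\ell_t-1$ and $\ell_t$. The budgets of pair $0$ give $u_{\ell_0}\ge1+\lambda$, so Lemma~\ref{lem:no}(b) yields an equal partition. The converse is Lemma~\ref{lem:yes}. The sizes of the numbers are as before, and Lemma~\ref{lem:np} gives membership in NP.
\qed\end{proof}

In both proofs the partition can be read off the allocation, so the search problem is hard as well.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, under none of \BOSP, \BCP\ and \BCB\ is there a polynomial-time algorithm that finds a $k^{-c}$-equilibrium in every instance that has a Nash equilibrium. Here $c$ is the constant of Theorem~\ref{thm:bosp}.
\end{corollary}

Theorem~\ref{thm:conscious} contradicts the existence of equilibria under \BCB\ asserted in~\cite[Theorem~4]{DGKMS}. The argument there assumes that bids producing an envy-free assignment form an equilibrium. But when the budget-bids of the other players bar them from a slot, its holder can underbid them and keep it at a lower price. The following example shows that no other choice of bids repairs the argument.

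\begin{theorem}\label{thm:four}
Consider four slots with rates $1000,100,10,1$ and four players with value $1$ and any budgets in $[1,2]$. Under \BCB\ there is no Nash equilibrium, whatever the tie-breaking order.
\end{theorem}
\begin{proof}
Suppose that there is one, and let $H_s$ be the holder of slot $s$. We claim that $\beta_s\ge1/s$ for $s\ge10$. Otherwise let $H_1$ bid just above $\beta_s$, with budget-bid $1$. The players now served before him were served before $H_s$. They take the same slots as before, since their eligibility is unchanged and $H_1$ has freed only the worst slot. So $H_1$ gets a slot at least $s$ for a total payment of at most $1$. His utility rises from at most $1$ to at least $9$, which proves the claim.

The budgets give $\pi_s\le2/s$. Hence $H_{10}$ is served before $H_{100}$, who is served before $H_{1000}$. The last two are overtaken, and nobody is fragile. By Lemma~\ref{lem:overtake} with $\eta=0$, each of them pays his own positive bid, and so is immediately followed by a player with the same bid. The player who follows $H_{1000}$ must be $H_1$. Then the player who follows $H_{100}$ is $H_{1000}$, and
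\[
\tfrac1{100}\le\beta_{100}=\beta_{1000}=\pi_{1000}\le\tfrac2{1000},
\]
a contradiction.
\qed\end{proof}

\section{Discussion}

Hard budgets make the existence of a pure equilibrium NP-complete in a single GSP auction, and testing the declared budget against the price or the bid does not change this. Unless $\mathrm{NP}=\mathrm{coNP}$, the unstable markets of these three auctions do not even all have short certificates of instability. This strengthens the case for \BCBO, which abandons next-bid pricing. Our results do not affect the existence theorem given for that auction in~\cite{DGKMS}.

Several questions remain. Our gap is inverse-polynomial, and we do not know whether the problem stays hard when players ignore gains below a constant fraction of their utility. In the equilibria of Lemma~\ref{lem:yes} the guards overstate their budgets. This is irrelevant under \BOSP, but it leaves open the complexity of the budget-conscious auctions with public budgets. Finally, it would be interesting to know whether fewer than six constrained players suffice for hardness.

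\end{document}
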